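# On the price of monotonicity in convex neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone ReLU networks ($\mathsf{ReLU}^+$) and input convex neural networks ($\mathsf{ICNN}$s) differ only in that the latter may put negative weights on the inputs. We ask whether these weights help with functions that both models can compute, and show that they help exponentially. An explicit function of $n$ variables has a depth-$2$ ICNN with $n$ ReLU gates and one negative weight, while its $\mathsf{ReLU}^+$ depth is exactly $2^{n-1}$, regardless of width. The cause is not the ReLU gate. If all monotone convex gates with $k$ inputs and isotonic gradient are allowed, the depth is exactly $2^{n-k}$. A related function stays exponentially deep in every coordinate system. We also determine what piecewise linear gates of this kind can approximate, with no bound on depth or fan-in: precisely the monotone functions with completely positive Hessian. These are all the monotone convex functions with isotonic gradient if and only if $n\le 4$.

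## 1 Introduction

Sign constraints on the weights are a standard way to control the shape of the function that a network computes. Lower bounds for such networks usually compare them with unconstrained networks. Here we compare two constrained models with each other.

We use the conventions of Bakaev, Brunck, Hertrich, Reichman and Yehudayoff [1]. A ReLU network is a directed acyclic graph of affine gates and $\mathsf{ReLU}$ gates, with skip connections allowed. Its depth is the largest number of $\mathsf{ReLU}$ gates on a path. It is *monotone* if all weights are non-negative; biases are arbitrary. In an ICNN [2], the gates computing affine functions of the inputs may also have negative weights. The functions on $\mathbb R^n$ computed in depth at most $d$ form the classes $\mathsf{ReLU}^+_{n,d}$ and $\mathsf{ICNN}_{n,d}$, and we drop $d$ when it is unrestricted. $\mathsf{CPWL}$ means continuous and piecewise affine with finitely many pieces.

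Vectors are ordered coordinatewise. For sets, $A\le B$ means that every point of $A$ is below a point of $B$, and every point of $B$ is above a point of $A$. We call $F:\mathbb R^n\to\mathbb R$ *isotonic* if it is monotone, convex, and its sub-gradients satisfy
$$x\le y\ \Longrightarrow\ \partial F(x)\le\partial F(y).$$
It is shown in [1] that every function in $\mathsf{ReLU}^+_n$ is isotonic, and that the support function of a certain square pyramid is isotonic but not in $\mathsf{ReLU}^+_3$.

The same paper gives a function $\mathsf m_n$ of monotone depth exactly $n$, whereas unconstrained networks compute every $\mathsf{CPWL}$ function in depth two [3]. However, the Newton polytope of $\mathsf m_n$ is a simplex, so its ICNN depth is also $n$. That separation is already explained by convexity. This suggests the following question.

> *Does monotonicity have a price of its own? If it does, can better gates pay it?*

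For the second part we allow every gate that respects the invariant of [1]. An *isotonic network* consists of monotone affine gates and of non-linear gates that compute arbitrary isotonic functions. Its depth counts the non-linear gates on a path. It has *fan-in* $k$ if each non-linear gate has at most $k$ inputs; affine gates may have any number. Such networks compute only isotonic functions (Fact 8), and any other gate breaks this property when applied to the inputs. Fan-in one covers monotone networks with any convex non-decreasing activations.

**Motivation and related work.** For maxout gates, monotonicity is free. Hertrich and Loho [4, Proposition 3.2] convert every maxout ICNN for a monotone function into a monotone maxout network of the same size. Our first theorem shows that the ReLU analogue fails by an exponential factor. It parallels Valiant's theorem that a single subtraction can shrink an arithmetic circuit exponentially [5].

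Exponential size gaps are known between maxout ICNNs and unconstrained networks [6], and there is a size separation between monotone and general threshold networks [7]. Depth lower bounds for convex models appear in [1, 8, 9]. Bilmes and Bai [10] prove a depth hierarchy for deep submodular functions, the concave Boolean counterpart of $\mathsf{ReLU}^+$. We know of no earlier depth separation between $\mathsf{ICNN}$ and $\mathsf{ReLU}^+$ for a function in both classes.

## 2 Monotone networks versus ICNNs

Define linear forms by $z_i=x_i+z_1+\dots+z_{i-1}$, and let
$$\mathsf c_n(x)=\max\{\mathsf{ReLU}(z_1)+\dots+\mathsf{ReLU}(z_{n-1}),\ z_n\}.$$
We call $\mathsf c_n$ the *counter*, because the vertices of its Newton polytope increase in the order of binary counting. The formula
$$\mathsf c_n=z_n+\mathsf{ReLU}\big(\mathsf{ReLU}(z_1)+\dots+\mathsf{ReLU}(z_{n-1})-z_n\big)$$
is a depth-$2$ ICNN with $n$ $\mathsf{ReLU}$ gates. One of its weights is $-1$ and the others are $1$.

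**Theorem 1.** *For every $n\ge1$, the counter belongs to $\mathsf{ICNN}_{n,2}\cap\mathsf{ReLU}^+_n$, and its $\mathsf{ReLU}^+$ depth is exactly $2^{n-1}$. More generally, for $1\le k\le n$, the least depth of an isotonic network of fan-in $k$ that computes $\mathsf c_n$ is exactly*
$$2^{n-k}.$$

So each additional input to the gates halves the depth, however complicated the gates are. The lower bound comes from the next lemma. Write $f_P(x)=\max_{p\in P}\langle p,x\rangle$ for the support function of a polytope $P$, which is the Newton polytope of $f_P$.

**Lemma 2.** *Let $P$ be a polytope with a vertex $t$. Let $Q$ be a polytope with vertex set $V$, where $|V|\ge2$ and $t\notin\operatorname{aff}Q$. Assume that all edges of $Q$, and all segments $[v,t]$ with $v\in V$, are edges of $P$.*

*If an isotonic network of fan-in $k$ and depth $d$ computes $f_P$, then $\{v\in V:v\le t\}$ can be partitioned into possibly empty blocks $V_1,\dots,V_d$ such that:*

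*(a) if $u\in V_i$, $v\in V_j$ and $i<j$, then $u\le v$;*

*(b) each block lies in an affine subspace of dimension at most $k-1$;*

*(c) if every non-linear gate is a maximum of at most $r$ affine functions, then each block has at most $r$ points.*

*Proof sketch.* The triangles through $t$ form a rigid structure that survives in some term of every sum. This idea is due to Shephard [11] and is central in [1, 8]. An ICNN destroys the structure in one step by removing $t$. An isotonic network must take it apart from the bottom, and what remains at each stage is still connected and rigid. To pass through a general gate, we replace it by a tangent plane taken at the apex. This lowers the depth by one, and the vertices that are lost form a block.

In particular, consider a pyramid in $\mathbb R^n_+$ whose apex is above every base vertex. Its support function is in $\mathsf{ReLU}^+_n$ if and only if the base vertices are totally ordered, and then its depth is their number. The square pyramid of [1] is an instance where the order fails.

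One might suspect that Theorem 1 reflects a bad choice of coordinates. Indeed, every polytope can be moved by an invertible affine map so that its support function lies in $\mathsf{ReLU}^+_n$ (Claim 11). But consider the norm
$$\mathsf b_n(x)=\max\{|x_1|+\dots+|x_{n-1}|,\ |x_n|\},$$
which has a depth-$3$ ICNN with $n+1$ $\mathsf{ReLU}$ gates.

**Theorem 3.** *Let $n\ge3$. For every invertible matrix $A$ and every vector $c$, every isotonic network of fan-in $k$ that computes $\mathsf b_n(Ax)+\langle c,x\rangle$ has depth at least $2^{n-k-1}$.*

In the plane, every homogeneous isotonic $\mathsf{CPWL}$ function has monotone depth at most two [1]. In dimension three the gap is already unbounded, and no finite supply of piecewise linear gates is complete.

**Theorem 4.** *(i) For every $m\ge2$, some homogeneous function on $\mathbb R^3$ has a depth-$2$ ICNN with $m+1$ $\mathsf{ReLU}$ gates and has $\mathsf{ReLU}^+$ depth exactly $2m$.*

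*(ii) For every finite set of isotonic $\mathsf{CPWL}$ gates, some homogeneous isotonic function in $\mathsf{ICNN}_{3,2}$ is not computed by any isotonic network over these gates.*

The results of this section are proved in Appendix B.

## 3 Piecewise linear gates

We now allow all isotonic $\mathsf{CPWL}$ gates at once, with any depth and fan-in, and ask only for approximation. Is isotonicity then the only obstruction?

A symmetric matrix is *doubly non-negative* if it is positive semidefinite and has non-negative entries. It is *completely positive* if it is a sum of matrices $vv^{\mathsf T}$ with $v\ge0$. Both classes are closed convex cones. We say that the Hessian of a continuous function $F$ lies in such a cone if $\nabla^2(F*\rho)(x)$ does, for all $x$ and all smooth compactly supported $\rho\ge0$. For smooth $F$ this is the pointwise condition.

A monotone function is isotonic exactly when its Hessian is doubly non-negative. Piecewise linear gates impose one further condition.

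**Theorem 5.** *An isotonic function on $\mathbb R^n$ is a locally uniform limit of isotonic $\mathsf{CPWL}$ functions if and only if its Hessian is completely positive.*

*Proof sketch.* Every crease of an isotonic $\mathsf{CPWL}$ function has a non-negative normal, which gives necessity. For sufficiency, we interpolate on a fine lattice. We then add small oscillations, with slowly varying amplitudes, that move the curvature onto the hyperplanes dictated by the Hessian. Multiplying by an amplitude would destroy piecewise linearity. We therefore cut the oscillations into compactly supported parts, using steep $\mathsf{ReLU}$ gates that keep all normals non-negative. The concave creases that remain are weak and lie on few hyperplanes, so they are cheap to repair.

Maxfield and Minc [12] proved that for $n\le4$ every doubly non-negative $n\times n$ matrix is completely positive. This gives a sharp threshold.

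**Corollary 6.** *For $n\le4$, every isotonic function on $\mathbb R^n$ is a locally uniform limit of isotonic $\mathsf{CPWL}$ functions.*

**Corollary 7.** *For $n\ge5$, there are an isotonic $F$ and $\varepsilon>0$ with the following property. If every non-linear gate of an isotonic network is $\mathsf{CPWL}$ or has at most four inputs, then the network differs from $F$ by at least $\varepsilon$ somewhere on $[0,1]^n$.*

On the cube, this $F$ is a convex quadratic, so depth-one ICNNs approximate it arbitrarily well. The proofs are in Appendix C.

Choné and Le Meur [13] observed that the normals of a mesh constrain the limits of convex functions on it, and the easy direction of Theorem 5 is of this kind. Functions with completely positive Hessian occur in the study of stochastic orders [14]. Piecewise linear density theorems for other classes appear in [15, 16]. The use of oscillations along a rank-one decomposition goes back to Nash [17].

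## 4 Limitations and future work

The depth bounds concern exact computation. The counter has an exponentially large Lipschitz constant, and we claim no separation at constant relative error. Theorem 5 allows gates of unbounded complexity, so for $\mathsf{ReLU}$ gates alone it gives only a necessary condition. It also gives no rate. It would be interesting to know how many pieces an isotonic $\mathsf{CPWL}$ approximation needs, compared with a merely convex one.

## Appendix A. Isotonic functions

The facts in this appendix are essentially known. Condition (1) is called ultramodularity [18].

**Fact 8.** *A monotone convex $F$ is isotonic if and only if*
$$F(x+h)-F(x)\le F(y+h)-F(y)\qquad\text{for all }x\le y\text{ and }h\ge0.\tag{1}$$
*A monotone continuous function is isotonic if and only if its Hessian is doubly non-negative. If $G,F_1,\dots,F_k$ are isotonic, then so is $G(F_1,\dots,F_k)$.*

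*Proof.* Let $A,B$ be compact convex sets. By separation, $A\le B$ holds if and only if, for every $h\ge0$, the maximum and the minimum of $\langle\cdot,h\rangle$ on $A$ are at most the corresponding values on $B$. For sub-gradients, these values are the right and left derivatives in direction $h$. Integrating the derivative inequalities gives (1), and taking difference quotients in (1) recovers them.

Convexity and (1) are preserved by mollification and by limits. For smooth functions, they say together that the Hessian is doubly non-negative.

Finally, let $\Phi=(F_1,\dots,F_k)$. Then $G\circ\Phi$ is monotone and convex. For $x\le y$ and $h\ge0$, the vector $e=\Phi(x+h)-\Phi(x)$ satisfies $0\le e\le\Phi(y+h)-\Phi(y)$. Hence
$$G(\Phi(x)+e)-G(\Phi(x))\le G(\Phi(y)+e)-G(\Phi(y))\le G(\Phi(y+h))-G(\Phi(y)).\qquad\square$$

Suppose that $F$ is continuous and is affine on each cell of a hyperplane arrangement. When we cross a facet in the direction of its unit normal $\nu$, the gradient changes by $J\nu$. We call the number $J$ the *jump*. It does not depend on the sign of $\nu$. The distributional Hessian of $F$ is the sum, over the facets, of $J\nu\nu^{\mathsf T}$ times surface measure.

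**Fact 9.** *A monotone $\mathsf{CPWL}$ function is isotonic if and only if every facet with non-zero jump has a positive jump and a non-negative normal. In that case its Hessian is completely positive.*

*Proof.* Let $F$ be isotonic. Convexity gives $J\ge0$. Choose the sign of $\nu$ so that some $\nu_i$ is positive. Crossing the facet in direction $e_i$ shows that $J\nu\ge0$. Conversely, the condition on the facets makes the Hessian completely positive, and Fact 8 applies. $\square$

For a polytope $P\subset\mathbb R^n_+$, this is the criterion of [1]: $f_P$ is isotonic if and only if $P$ has *positive edges*, meaning that the endpoints of every edge are comparable.

## Appendix B. Monotone depth lower bounds

### Rigidity

Let $P,Q,V,t$ be as in Lemma 2. Since $f_P$ is isotonic, both $P$ and $Q$ have positive edges. For a vertex $v$ of $P$, let $K_v=\{x:f_P(x)=\langle v,x\rangle\}$ be its normal cone, which has non-empty interior. Put
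$$\Delta(x)=f_P(x)-\langle t,x\rangle .$$
This function is zero on $K_t$ and has gradient $v-t$ on $K_v$.

Call $T\subseteq V$ an *up-set* if $v\in T$ whenever $u\in T$ and $[u,v]$ is an edge of $Q$ with $u\le v$. Write
$$K(T)=K_t\cup\bigcup_{v\in T}K_v,\qquad T^-=\{v\in T:v\le t\}.$$

**Claim 10.** *Let $T$ be an up-set. Let $H$ be a convex function that is affine on $K_t$ and on each $K_v$ with $v\in T$. Then $H=\lambda\Delta+\ell$ on $K(T)$, for some $\lambda\ge0$ and some affine $\ell$.*

*Proof.* Let $\ell$ be the affine function that equals $H$ on $K_t$. By convexity, $H\ge\ell$. For $v\in T$, the cone $K_v\cap K_t$ spans the hyperplane $(v-t)^\perp$. So $H-\ell=\lambda_v\Delta$ on $K_v$ for some $\lambda_v\ge0$.

Let $[u,v]$ be an edge of $Q$ with $u,v\in T$. Choose $x$ that exposes exactly this edge of $P$. Then $x\in K_u\cap K_v$ and $\Delta(x)>0$, so $\lambda_u=\lambda_v$.

It remains to see that $T$ is connected in the graph of $Q$. The sum of the coordinates is non-constant on every edge, so it has a unique maximizer in $Q$. Every vertex reaches this maximizer along increasing edges, and such a path cannot leave an up-set. $\square$

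### Passing through a gate

*Proof of Lemma 2.* We prove the following statement by induction on $d$.

> Let $T$ be an up-set. Suppose that $F$ is computed in depth at most $d$ with the allowed gates, and that $F=\lambda\Delta+\ell$ on $K(T)$, with $\lambda>0$ and $\ell$ affine. Then $T^-$ has a partition into $d$ blocks that satisfy (a)–(c).

The lemma is the case $T=V$ and $F=f_P$.

We may assume that $T^-\ne\emptyset$. Then $F$ is not affine, so $d\ge1$. The function $F$ is an affine function plus a positive combination of outputs of non-linear gates. If a sum of convex functions is affine on a cone, then so is each term. Claim 10 therefore applies to each of these outputs, and one of them has a positive coefficient of $\Delta$. Replacing $F$ by that output, we may assume that
$$F=G\circ\Phi,\qquad\Phi=(F_1,\dots,F_k),$$
where $G$ is a non-linear gate and every $F_j$ has depth at most $d-1$.

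**Tangent planes.** Let $g$ be a sub-gradient of $G$ at some point. Then $g\ge0$. With $G^*$ denoting the convex conjugate, put
$$M_g=\langle g,\Phi\rangle-G^*(g).$$
This function is computed in depth at most $d-1$. It satisfies $M_g\le F$, with equality at $x$ if and only if $g\in\partial G(\Phi(x))$.

Let $v\in T\cup\{t\}$. On $K_v$, the function $M_g-F$ is convex and non-positive. If it vanishes at an interior point, then it vanishes on all of $K_v$. Hence
$$\Gamma_v:=\{g:M_g=F\text{ on }K_v\}$$
equals $\partial G(\Phi(x))$ for every interior point $x$ of $K_v$. These sets have two properties.

- If $g\in\Gamma_v$ and $g_j>0$, then $F_j$ is affine on $K_v$, because $M_g$ is.
- If $u,v\in T\cup\{t\}$ span an edge of $P$ and $u\le v$, then $\Gamma_u\le\Gamma_v$.

For the second property, let $x$ expose the edge. For small $\eta>0$, the points $x-\eta(v-u)\le x+\eta(v-u)$ are interior to $K_u$ and $K_v$ respectively. Now use that $\Phi$ is monotone and $G$ is isotonic.

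**The inputs of the gate.** Let $I$ be the set of indices $j$ such that $g_j>0$ for some $g\in\Gamma_t$. For $j\in I$, let
$$T_j=\{v\in T:g_j>0\text{ for some }g\in\Gamma_v\}.$$
By the two properties, $T_j$ is an up-set and Claim 10 applies to $F_j$. So $F_j=\lambda_j\Delta+\ell_j$ on $K(T_j)$. Put $p_j=\nabla\ell_j$. Since $F_j$ is monotone,
$$p_j\ge0\qquad\text{and}\qquad p_j\ge\lambda_j(t-w)\quad\text{for all }w\in T_j.\tag{2}$$

Write $\mu(g)=\sum_{j\in I}g_j\lambda_j$. Fix $\gamma\in\Gamma_t$ with the least sum of coordinates.

Let $v\in T^-$ and $g\in\Gamma_v$. Since $\Gamma_v\le\Gamma_t$, the support of $g$ lies in $I$. So $M_g$ equals $\mu(g)\Delta$ plus an affine function on $K_v\cup K_t$. Comparing the gradients of $F$ and $M_g$ on $K_v$ gives
$$\lambda(v-t)+\nabla\ell=\mu(g)(v-t)+\sum_{j\in I}g_jp_j .$$
Comparing those of $F$ and $M_\gamma$ on $K_t$ gives $\nabla\ell=\sum_{j\in I}\gamma_jp_j$. Therefore
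$$(\lambda-\mu(g))\,(t-v)=\sum_{j\in I}(\gamma_j-g_j)\,p_j.\tag{3}$$

**The vertices that survive.** Let $T'=\{v\in T:\gamma\in\Gamma_v\}$. This set is contained in the up-set
$$S=\{v\in T:v\in T_j\text{ whenever }\gamma_j>0\},$$
and $M_\gamma=\mu(\gamma)\Delta+\ell$ on $K(S)$. If $T'\neq\emptyset$, it follows that $\mu(\gamma)=\lambda$ and $T'=S$. In either case, $T'$ is an up-set and $M_\gamma=\lambda\Delta+\ell$ on $K(T')$. The induction hypothesis for $M_\gamma$ partitions $(T')^-$ into blocks $V_2,\dots,V_d$.

**The vertices that are lost.** Put $V_1=T^-\setminus T'$ and let $v\in V_1$. Since $\Gamma_v\le\Gamma_t$, there is $g\in\Gamma_v$ with $g\le\gamma$. Also $g\ne\gamma$, because $v\notin T'$.

Suppose that $\mu(g)=\lambda$. Then $F-M_g$ agrees with a single affine function on $K_v\cup K_t$. It vanishes on $K_v$, and hence on $K_t$. So $g\in\Gamma_t$, contrary to the choice of $\gamma$. Thus $\mu(g)\ne\lambda$. The right side of (3) is non-negative, and $t-v$ is non-negative and non-zero, so
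$$\mu(g)<\lambda .$$

For (a), let $w\in T'$. Then $w\in S$ and $\mu(\gamma)=\lambda$. By (2) and (3),
$$(\lambda-\mu(g))(t-v)\ \ge\ \sum_{j\in I}(\gamma_j-g_j)\lambda_j\,(t-w)\ =\ (\lambda-\mu(g))(t-w).$$
Hence $v\le w$.

For (b), equation (3) places $V_1$ in $t+\operatorname{span}\{p_j:j\in I\}$. This affine subspace has dimension at most $k$ and contains $t\notin\operatorname{aff}Q$. So it meets $\operatorname{aff}Q$ in dimension at most $k-1$.

For (c), suppose that $G$ is a maximum of $r$ affine functions. Then $\Gamma_v$ is the convex hull of some of their gradients. Since $\mu$ is linear, one of these gradients $g'\in\Gamma_v$ has $\mu(g')<\lambda$. Equation (3) determines $v$ from $g'$, so $|V_1|\le r$. $\square$

### The constructions

**Claim 11.** *If the vertices of $P$ form a chain $0\le v_0\le\dots\le v_N$, then $f_P\in\mathsf{ReLU}^+_{n,N}$. Every polytope is an invertible affine image of such a polytope.*

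*Proof.* With $y_s=\langle v_s-v_{s-1},x\rangle$, we have
$$f_P(x)=\langle v_0,x\rangle+\mathsf{ReLU}\big(y_1+\mathsf{ReLU}(y_2+\dots+\mathsf{ReLU}(y_N))\big).$$
This is the network for $\mathsf m_N$ from [1]. For the second statement, take a linear form that separates the vertices. Use $n$ independent forms close to it as coordinates, and translate. $\square$

*Proof of Theorem 1.* Write $z_i=\langle a_i,x\rangle$, so that $a_i=e_i+a_1+\dots+a_{i-1}$. The Newton polytope of $\mathsf c_n$ is the pyramid with apex $t=a_n$ over the parallelepiped $Q=\sum_{i<n}[0,a_i]$.

Let $N=2^{n-1}$. For $0\le s\le N$ with binary expansion $s=\sum_is_i2^{i-1}$, put $v_s=\sum_is_ia_i$. Then $v_0,\dots,v_{N-1}$ are the vertices of $Q$, and $v_N=t$. If $i=i(s)$ is the position of the lowest non-zero digit of $s$, then
$$v_s-v_{s-1}=a_i-(a_1+\dots+a_{i-1})=e_i.$$
So the vertices form a chain, and $\mathsf c_n\in\mathsf{ReLU}^+_{n,N}$ by Claim 11. In particular, every counter is isotonic.

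*Lower bound.* The case $n=1$ is clear, since $\mathsf c_1=\mathsf{ReLU}$. For $n\ge2$, Lemma 2 partitions all $2^{n-1}$ vertices of $Q$. A point of an affine subspace of dimension at most $k-1$ is determined by at most $k-1$ of its coordinates in the basis $a_1,\dots,a_n$. So a block has at most $2^{k-1}$ vertices, and the depth is at least $2^{n-k}$.

*Upper bound.* By the computation above, $\mathsf c_n(x)$ is the largest prefix sum, the empty one included, of the sequence
$$(x_{i(1)},\dots,x_{i(N)})=(x_1,x_2,x_1,x_3,x_1,x_2,x_1,\dots,x_n).$$
Cut this sequence into $2^{n-k}$ runs of length $2^{k-1}$. Each run coincides with the sequence for $\mathsf c_k$, except possibly in its last entry. Let $y_b$ be the last entry of run $b$. Let $R_b$ be the largest prefix sum of the sequence that starts at run $b$, and put $R_{2^{n-k}+1}=0$. Then
$$R_b=\mathsf c_k(x_1,\dots,x_{k-1},\ y_b+R_{b+1}).$$
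This computes $R_1=\mathsf c_n$ with $2^{n-k}$ gates of fan-in $k$. $\square$

*Proof of Theorem 3.* The Newton polytope $P$ is a bipyramid with centre $c$ over a parallelepiped $Q$ of dimension $n-1\ge2$. If an isotonic network computes $f_P$, then $P$ has positive edges.

Let $\sigma$ denote the sum of the coordinates. Choose an apex $t$ with $\sigma(t)\ge\sigma(c)$. By central symmetry, at least $2^{n-2}$ vertices $v$ of $Q$ have $\sigma(v)\le\sigma(c)$. Each of them is adjacent to $t$, hence comparable with $t$, and therefore satisfies $v\le t$. Lemma 2 applies, and again a block has at most $2^{k-1}$ vertices. $\square$

*Proof of Theorem 4.* Let $a_1,\dots,a_m\in\mathbb R^2_+\times\{0\}$ have strictly increasing slopes. Put $t=a_1+\dots+a_m+e_3$ and
$$F(x)=\max\Big\{\sum_{i=1}^m\mathsf{ReLU}(\langle a_i,x\rangle),\ \langle t,x\rangle\Big\}.$$
This function has a depth-$2$ ICNN with $m+1$ $\mathsf{ReLU}$ gates. Its Newton polytope is the pyramid with apex $t$ over the polygon $Q=\sum_i[0,a_i]$. The pyramid has positive edges, so $F$ is isotonic.

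The polygon has $2m$ vertices, all below $t$. They are $0$, the sum of all the $a_i$, and the points
$$u_s=a_1+\dots+a_s,\qquad w_s=a_{m-s+1}+\dots+a_m\qquad(0<s<m).$$

(i) Take $a_i=(1,m^2+i,0)$. Then $u_1\le w_1\le u_2\le w_2\le\cdots$, so the $2m+1$ vertices of the pyramid form a chain. Claim 11 gives depth $2m$. Lemma 2(b) with $k=1$ shows that this is optimal.

(ii) Suppose that every given gate has at most $r$ pieces, and choose $m$ with $2m-2>r$. Take $a_1=(m^2,0,0)$, $a_m=(0,m^2,0)$, and $a_i=(1,i,0)$ for $1<i<m$. Every $u_s$ has first coordinate at least $m^2$ and second coordinate less than $m^2$. For every $w_s$ it is the other way around. So every $u_s$ is incomparable with every $w_{s'}$. By Lemma 2(a), these $2m-2$ points lie in a single block, which contradicts Lemma 2(c). $\square$

## Appendix C. Approximation

Let $\mathbf 1=(1,\dots,1)$. For a finite set $W$ of non-zero vectors in $\mathbb Z^n_+$, let $\mathcal A(W)$ be the arrangement of the hyperplanes $\{x:\langle w,x\rangle=z\}$ with $w\in W$ and $z\in\mathbb Z$. It is invariant under integer translations. Call a continuous function *admissible* if, for some $W$, it is affine with rational coefficients on every cell of $\mathcal A(W)$.

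### Cutting a periodic function

**Lemma 12.** *If $\psi$ is admissible and $\mathbb Z^n$-periodic, then there is an admissible $\varphi$ with compact support such that $\psi=\sum_{m\in\mathbb Z^n}\varphi(\cdot-m)$.*

*Proof.* The strictly positive vectors $u_1=\mathbf 1$ and $u_i=\mathbf 1+e_i$, for $i\ge2$, form a basis of $\mathbb Z^n$. Let $m_1,\dots,m_n\in\mathbb Z^n$ be the dual basis. Starting from $\psi_0=\psi$, we construct admissible functions $\psi_1,\dots,\psi_n$ such that:

- $\psi_i(x)=0$ unless $-1\le\langle u_j,x\rangle\le2$ for all $j\le i$;
- $\psi_i$ has the periods $m_{i+1},\dots,m_n$;
- $\psi_{i-1}=\sum_{z\in\mathbb Z}\psi_i(\cdot-zm_i)$.

Then $\varphi=\psi_n$ is as required.

The support of $\psi_{i-1}$ is compact modulo its periods. So $\psi_{i-1}$ is bounded, its affine pieces have finitely many gradients, and their coefficients have a common denominator. Let $L$ be an integer larger than the absolute values of $\psi_{i-1}$ and of all its partial derivatives. For $z\in\mathbb Z$, define
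$$C_z(x)=\mathsf{ReLU}\big(\psi_{i-1}(x)+L(\langle u_i,x\rangle-z)\big)-\mathsf{ReLU}\big(L(\langle u_i,x\rangle-z)\big).$$
This function equals $\psi_{i-1}$ where $\langle u_i,x\rangle\ge z+1$. It is zero where $\langle u_i,x\rangle\le z-1$, and also where $\psi_{i-1}=0$.

Put $\psi_i=C_0-C_1$. The first two properties follow. The third holds because $\psi_i(\cdot-zm_i)=C_z-C_{z+1}$, and these terms telescope.

Every new crease of $\psi_i$ has normal $u_i$ or $\nabla\ell+Lu_i$, where $\ell$ is a piece of $\psi_{i-1}$. These are finitely many positive rational vectors, and the offsets of the creases have a common denominator. So $\psi_i$ is admissible. $\square$

### Prescribing the jumps

**Lemma 13.** *Let $B$ be an open ball and let $\Lambda\subset\mathbb Z^n_+\setminus\{0\}$ be finite. Let $f$ and $\alpha_v$, for $v\in\Lambda$, be smooth functions with compact support in $B$ such that*
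$$\nabla^2f=\sum_{v\in\Lambda}\alpha_v\,vv^{\mathsf T}.$$
*Then there are a finite set $W\supseteq\Lambda$ and, for all small $\delta>0$, a $\mathsf{CPWL}$ function $f_\delta$ with the following properties. It is supported in $B$, it is affine on the cells of $\delta\mathcal A(W)$, and $f_\delta\to f$ uniformly as $\delta\to0$. Moreover, if a facet lies in the hyperplane $H$ and contains the point $x$, then its jump is*
$$\delta\sum_{v\in\Lambda:\ H\in\delta\mathcal A(\{v\})}\|v\|\,\alpha_v(x)+O(\delta^2),\tag{4}$$
*uniformly in $H$ and $x$.*

*Proof.* The arrangement given by the vectors $e_i+e_{i+1}+\dots+e_j$, for $i\le j$, triangulates $\mathbb R^n$ with vertex set $\mathbb Z^n$. Indeed, in the coordinates $x_1+\dots+x_i$ it is the standard Freudenthal triangulation. Let $\beta$ be its hat function at $0$. The interpolation operator $\Pi g=\sum_mg(m)\beta(\cdot-m)$ reproduces affine functions.

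Let $s:\mathbb R\to\mathbb R$ be the piecewise linear interpolant of $\tau^2/2$ at the integers. Its slope jumps by $1$ at every integer. For $v\in\Lambda$, put
$$q_v(x)=\tfrac12\langle v,x\rangle^2,\qquad\psi_v=s(\langle v,\cdot\rangle)-\Pi q_v .$$
An integer translation adds the same affine function to both terms of $\psi_v$. So $\psi_v$ is periodic, and it is admissible. Let $\varphi_v$ be the function that Lemma 12 gives for $\psi_v$. Choose $W\supseteq\Lambda$ so that $\beta$ and all the $\varphi_v$ are affine on the cells of $\mathcal A(W)$. Define
$$f_\delta(x)=\sum_{m\in\mathbb Z^n}\Big(f(\delta m)\,\beta(x/\delta-m)+\delta^2\sum_{v\in\Lambda}\alpha_v(\delta m)\,\varphi_v(x/\delta-m)\Big).$$
All the assertions except (4) are immediate.

Let $x_0\in\delta\mathbb Z^n$ be nearest to $x$, and consider $f_\delta(x_0+\delta y)$ for $\|y\|_\infty<1$. Only lattice points $x_0+\delta m$ with $\|m\|=O(1)$ contribute. For these, Taylor's theorem gives an affine $\ell$ such that
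$$f(x_0+\delta m)=\ell(m)+\delta^2\sum_v\alpha_v(x_0)q_v(m)+O(\delta^3),\qquad\alpha_v(x_0+\delta m)=\alpha_v(x_0)+O(\delta).$$
Since $\Pi q_v+\psi_v=s(\langle v,\cdot\rangle)$, substitution gives
$$f_\delta(x_0+\delta y)=\ell(y)+\delta^2\sum_v\alpha_v(x_0)\,s(\langle v,y\rangle)+E(y).$$
Here $E$ is a combination of $O(1)$ translates of $\beta$ and the $\varphi_v$, with coefficients $O(\delta^3)$. So the jumps of $E$ are $O(\delta^3)$. Returning from $y$ to the original variable divides all jumps by $\delta$. Finally, $\alpha_v(x_0)=\alpha_v(x)+O(\delta)$, which proves (4). $\square$

### The density proof

*Proof of Theorem 5.* Suppose that isotonic $\mathsf{CPWL}$ functions $F_i$ tend to $F$ locally uniformly. Then $\nabla^2(F_i*\rho)=F_i*\nabla^2\rho$ tends to $\nabla^2(F*\rho)$. By Fact 9, the limit is completely positive.

For the converse, let $F$ be isotonic with completely positive Hessian. By scaling, it suffices to approximate $F$ on $C=[-1,1]^n$.

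**Step 1: compact support.** Let $U=\{x:x_i<2\text{ for all }i\}$. Mollify $F$, add a small positive multiple of $\langle\mathbf 1,x\rangle$, and add a constant. We may thus assume that $F$ is smooth, that $F\ge1$ on $C$, and that $F(x)\to-\infty$ as $\|x\|\to\infty$ within $U$. The last property uses that a monotone function is bounded above on $U$.

Let $\theta:\mathbb R\to\mathbb R$ be smooth, convex and non-decreasing, and equal to $\mathsf{ReLU}$ outside $(-1,1)$. Since $\nabla F\ge0$, the matrix
$$\nabla^2(\theta\circ F)=\theta''(F)\,\nabla F\,\nabla F^{\mathsf T}+\theta'(F)\,\nabla^2F$$
is completely positive. Within $U$, the function $\theta\circ F$ vanishes outside a bounded set. Multiply it by a smooth cutoff that equals $1$ on that set. This gives a smooth compactly supported $f$ such that $f=F$ on $C$ and $\nabla^2f$ is completely positive on $U$. Fix an open ball $B$ that contains $C$ and the support of $f$.

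**Step 2: decomposing the Hessian.** Let $\Lambda_0$ consist of the vectors $e_i$ and $e_i+e_j$ with $i<j$. The matrices $vv^{\mathsf T}$ with $v\in\Lambda_0$ form a basis of the symmetric matrices. Fix $\eta>0$. We claim that there are $\Lambda$ and $\alpha_v$ as in Lemma 13 such that
$$\langle v,x\rangle\le\langle v,\mathbf 1\rangle\quad\Longrightarrow\quad\alpha_v(x)\ge\begin{cases}-\eta&\text{if }v\in\Lambda_0,\\0&\text{otherwise.}\end{cases}\tag{5}$$
It is enough to find smooth coefficients near each point $x_0$. A finite partition of unity on the support of $f$, supported in $B$ and with sum at most $1$, then combines them and preserves (5).

If $x_0\in U$, then $\nabla^2f(x_0)$ is arbitrarily close to a non-negative combination of matrices $vv^{\mathsf T}$ with $v\in\mathbb Z^n_+$. Expand the difference between $\nabla^2f(x)$ and this combination in the basis given by $\Lambda_0$. For a close enough combination and for $x$ near $x_0$, the new coefficients have absolute value less than $\eta$.

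If $x_0\notin U$, then some coordinate of $x_0$ is at least $2$. So the strictly positive vectors $v$ with $\langle v,x_0\rangle>\langle v,\mathbf 1\rangle$ form a non-empty open cone. The matrices $vv^{\mathsf T}$ of its integer points span the symmetric matrices, because a quadratic form that vanishes on all these points is zero. Expand $\nabla^2f(x)$ in a basis chosen among them. Near $x_0$, condition (5) places no restriction on these coefficients.

**Step 3: repairing the concave creases.** Let $f_\delta$ and $W$ be given by Lemma 13. Write each hyperplane $H\in\delta\mathcal A(W)$ that meets $B$ as $\{x:\langle\nu_H,x\rangle=\tau_H\}$, with a unit vector $\nu_H\ge0$. Let $\kappa_H\ge0$ be the least number such that all jumps of $f_\delta$ on $H$ are at least $-\kappa_H$. Put
$$F_\delta=f_\delta+\sum_H\kappa_H\,\mathsf{ReLU}(\langle\nu_H,\cdot\rangle-\tau_H).$$
This is a $\mathsf{CPWL}$ function with non-negative jumps, so it is convex. Outside $B$ it agrees with a monotone function. On every axis-parallel line it is therefore convex and non-decreasing near $-\infty$, hence non-decreasing throughout. By Fact 9, $F_\delta$ is isotonic.

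It remains to bound the added sum on $C$. Each $\mathsf{ReLU}$ term is at most $\operatorname{diam}B$ on $C$, and it vanishes on $C$ unless $\tau_H<\langle\nu_H,\mathbf 1\rangle$. For such a hyperplane, (5) applies to every term of (4). No two vectors of $\Lambda_0$ are parallel, so
$$\kappa_H\le\begin{cases}\sqrt2\,\eta\,\delta+O(\delta^2)&\text{if }H\in\delta\mathcal A(\Lambda_0),\\O(\delta^2)&\text{otherwise.}\end{cases}$$
For each $w\in W$, at most $\|w\|\operatorname{diam}B/\delta+1$ hyperplanes of $\delta\mathcal A(\{w\})$ meet $B$. Consequently,
$$\limsup_{\delta\to0}\ \sup_C|F_\delta-F|\ \le\ 2\,|\Lambda_0|\,(\operatorname{diam}B)^2\,\eta .$$
The ball $B$ does not depend on $\eta$, so the right side can be made arbitrarily small. $\square$

Corollary 6 follows from Theorem 5, Fact 8 and the theorem of Maxfield and Minc.

*Proof of Corollary 7.* Fixing the extra variables reduces the claim to $n=5$. With indices modulo $5$, let
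$$q(y)=y^{\mathsf T}Ay=5\sum_iy_i^2+6\sum_iy_iy_{i+1},\qquad F(x)=q(\mathsf{ReLU}(x_1),\dots,\mathsf{ReLU}(x_5)).$$
The symmetric matrix $A$ has non-negative entries, and its eigenvalues $5+6\cos(2\pi j/5)$ are positive. So on $\mathbb R^5_+$ the function $q$ is monotone, convex, and satisfies (1). The composition argument of Fact 8 evaluates $q$ only there, so $F$ is isotonic.

We show that $A$ is not completely positive, using Horn's inequality (see [19]). Let $v\ge0$, and rotate the indices so that $v_1$ is smallest. Then $v_5v_1\le v_5v_2$, and so
$$\sum_iv_iv_{i+1}\le(v_1+v_3+v_5)(v_2+v_4)\le\tfrac14\Big(\sum_iv_i\Big)^2 .$$
Hence every completely positive $M$ satisfies $4\sum_iM_{i,i+1}\le\sum_{i,j}M_{ij}$. For $A$, the left side is $60$ and the right side is $55$.

Now consider a network as in the statement. By Corollary 6, each of its gates is a locally uniform limit of isotonic $\mathsf{CPWL}$ gates. The function it computes is then also such a limit, so its Hessian is completely positive. Suppose that such functions $F_i$ tend to $F$ uniformly on $[0,1]^5$. Let $\rho$ be a mollifier of integral one with small support around $0$. At the centre of the cube, the completely positive matrices $\nabla^2(F_i*\rho)$ tend to $2A$. This is a contradiction, because their cone is closed. $\square$
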